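# COMPACTNESS VERSUS INJECTIVITY IN SPECTRAL DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=Z+U$ in $\mathbb R^d$, where the error $U$ has a density and is independent of $Z$. Spectral methods for deconvolution and instrumental regression ask that the operator $\phi\mapsto \mathrm E[\phi(X)\mid Z]$ between $L^2$ spaces be compact and injective. We ask for which errors some law of $Z$ achieves both. Let $M$ be the moment generating function of $U$. Let $\kappa$ be the supremum of $M(\operatorname{Re}s)/M(2\operatorname{Re}s)^{1/2}$ over the complex zeros $s$ of $M$ with $M(2\operatorname{Re}s)<\infty$. For every error and every law of $Z$, an injective operator has essential norm at least $\kappa$. If the domain of $M$ is open and the characteristic function has no real zero, some law attains this bound. When the domain is open, the two requirements are therefore compatible exactly when $M$ has none of these complex zeros. Among errors with $\log \mathrm P(|U|>r)/(r\log r)\to-\infty$, only the normal qualifies, and this tail condition is sharp. We apply the results to the estimator of Carrasco and Florens (2011) and to instrumental regression with an additive, independent first-stage error.

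## 1. INTRODUCTION

Let $Z$ and $U$ be independent random vectors in $\mathbb R^d$, let $U$ have density $g$, and put $X=Z+U$. The operator

$$(T\phi)(z)=\mathrm E[\phi(X)\mid Z=z]=\int\phi(z+u)g(u)\,du \tag{1.1}$$

maps square integrable functions of $X$ to square integrable functions of $Z$. Our goal is to decide, given $g$, whether the law of $Z$ can be chosen so that $T$ is compact and injective. When it cannot, we want to know how close one can get.

The question is suggested by Carrasco and Florens (2011), hereafter CF. They deconvolve a density by placing the convolution operator between weighted spaces chosen by the statistician. In their normal example and in their empirical application, the weights turn it into (1.1). Compactness provides the singular functions from which the estimator is built, and injectivity makes the estimator consistent. CF treat the first as a matter of choosing weights and the second as a property of the error. The same two assumptions are standard in nonparametric instrumental regression, where injectivity is called completeness and the law of $Z$ is given by the data.

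We show that the assumptions pull in opposite directions. Injectivity may require $Z$ to have heavy tails, and compactness requires light ones. The conflict is measured by a number $\kappa\in[0,1]$ computed from the complex zeros of the moment generating function (MGF) of $U$. If $T$ is injective, all of its singular values are at least $\kappa$, whatever the law of $Z$. If the MGF has an open domain and the characteristic function has no real zero, we construct a law for which $T$ is injective and the singular values decrease exactly to $\kappa$.

For thin-tailed errors the outcome is a characterization of the normal distribution. If the tails are lighter than Poisson tails at every scale, then $T$ can be compact and injective only when $U$ is normal. This rules out every bounded error and every nonnormal finite mixture of normals. It also rules out the error in the wage application of CF.

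The closest earlier work concerns injectivity alone. Mattner (1992, 1993) studies completeness of location families. The use of exponentials at complex zeros to disprove completeness, and the resulting special position of the normal among thin-tailed laws, appear in his work. D'Haultfoeuille (2011) brings these methods to additive first stages. Such exponentials say nothing about (1.1) when $Z$ has heavy tails, because they are then not square integrable. Andrews (2017) and Hu and Shiu (2018) construct large classes of complete distributions, and Babii and Florens (2017) study regularized estimators without completeness. On the side of compactness, Jarner and Tweedie (2003) show that geometric ergodicity of a random-walk-type chain forces exponential tails, which is a qualitative precedent for our lower bound. Papaspiliopoulos and Roberts (2008) relate tails to the convergence of Gibbs samplers in location models. To our knowledge, neither the compatibility of the two assumptions nor the constant $\kappa$ has been studied.

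Section 2 defines $\kappa$. Section 3 proves that it is the smallest essential norm of an injective operator, under a condition on the MGF. Section 4 treats the compact case, Section 5 gives the applications, and Section 6 lists what remains open. Proofs are collected in the Appendix.

## 2. FRAMEWORK

### 2.1. Intuition and Overview

Write $M(s)=\mathrm E e^{s\cdot U}$. Formally, $T$ maps $e^{s\cdot x}$ to $M(s)e^{s\cdot z}$, so each complex zero $s$ of $M$ provides a candidate null function. The candidate is excluded only if it is not square integrable. With $\sigma=\operatorname{Re}s$ and $M(2\sigma)<\infty$, this means $\mathrm Ee^{2\sigma\cdot Z}=\infty$.

In that case the truncations of $e^{\sigma\cdot x}$, once normalized, escape to infinity. Applying $T$ to them preserves at least the fraction $M(\sigma)/M(2\sigma)^{1/2}$ of their norm, which a compact operator cannot do. Each zero thus costs either injectivity or a definite amount of compactness. The harder task is to show that there is no other cost.

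### 2.2. Operator and Assumptions

Denote by $\mu$ the law of $Z$, which we call the reference law. Then $X$ has density $p_\mu=g*\mu$, and (1.1) defines a contraction

$$T_\mu:L^2(p_\mu)\to L^2(\mu).$$

We use the same letter for $\mu$ and for its density when it has one. Multiplying $\mu$ by a constant affects neither the null space nor the norm of $T_\mu$, so we need not normalize it. In the notation of CF, $U=-\varepsilon$, $\mu=\pi_Y$ and $p_\mu=\pi_X^m$.

The singular values $\lambda_j=\inf\{\|T_\mu-C\|:\operatorname{rank}C\le j\}$, $j\ge0$, decrease to the essential norm

$$\|T_\mu\|_e=\inf\{\|T_\mu-C\|: C\text{ compact}\}.$$

It vanishes if and only if $T_\mu$ is compact.

Let $D=\{\sigma\in\mathbb R^d:\mathrm Ee^{\sigma\cdot U}<\infty\}$. This set is convex and contains $0$, and $M(s)$ is defined for $\operatorname{Re}s\in D$. The characteristic function of $U$ is $t\mapsto M(it)$. Put

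$$\rho(\sigma)=\frac{M(\sigma)}{M(2\sigma)^{1/2}}\quad\text{if }2\sigma\in D,\qquad \rho(\sigma)=0\quad\text{otherwise}.$$

We call $s\in\mathbb C^d$ a *relevant zero* if $2\operatorname{Re}s\in D$ and $M(s)=0$. Define

$$\kappa=\sup\{\rho(\operatorname{Re}s): s\text{ is a relevant zero}\}, \tag{2.1}$$

with $\kappa=0$ if there is none. By the Cauchy–Schwarz inequality, $\kappa\le1$. A single relevant zero makes $\kappa$ positive.

Our lower bound holds for every $g$. To attain it we use the following condition.

**Assumption 1.** One of the following holds.

(a) $D$ is open.

(b) $0\in\operatorname{int}D$, and $M(s)\ne0$ whenever $\operatorname{Re}s\in\operatorname{int}D$.

Part (a) covers all errors with an everywhere finite MGF and all log-concave densities. Part (b) covers infinitely divisible errors whose MGF is finite near $0$, since their exponential tilts are again infinitely divisible.

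**Example 1 (Normal mixture).** Let $U$ be $\mathcal N(0,v)$ with probability $\theta\in(0,1)$ and $\mathcal N(a,v)$ otherwise, where $a\ne0$. Then $M(s)=e^{vs^2/2}(\theta+(1-\theta)e^{as})$. All zeros have real part $\sigma=a^{-1}\log\{\theta/(1-\theta)\}$, and

$$\kappa^2=4\theta(1-\theta)e^{-v\sigma^2}.$$

The characteristic function has no real zero unless $\theta=1/2$.

**Example 2 (Truncated exponential).** Let $g(u)\propto e^{-bu}$ on $[0,a]$, with $a,b>0$. The zeros of $M$ are $b+2\pi ik/a$ for integers $k\ne0$. Since $M(b)=ab/(1-e^{-ab})$ and $M(2b)=e^{ab}$,

$$\kappa=\frac{ab/2}{\sinh(ab/2)}.$$

## 3. THE SMALLEST ESSENTIAL NORM OF AN INJECTIVE OPERATOR

### 3.1. Lower Bound

**PROPOSITION 1.** *Let $g$ be any density and $\mu$ any law. Let $s$ be a relevant zero and $\sigma=\operatorname{Re}s$.*

*(i) If $\mathrm Ee^{2\sigma\cdot Z}<\infty$, the real and imaginary parts of $e^{s\cdot x}$ belong to the null space of $T_\mu$.*

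*(ii) If $\mathrm Ee^{2\sigma\cdot Z}=\infty$, then $\|T_\mu\|_e\ge\rho(\sigma)$.*

*Hence $\|T_\mu\|_e\ge\kappa$ whenever $T_\mu$ is injective. If the characteristic function has a real zero, no $T_\mu$ is injective.*

A positive essential norm does not make the inverse problem well posed. The functions $e^{it\cdot x}$ have norm one, while their images have norm $|M(it)|\to0$. What fails is the description of ill-posedness by singular values that tend to zero.

### 3.2. Attaining the Bound

The next proposition is our main result.

**PROPOSITION 2.** *Suppose that Assumption 1 holds and that the characteristic function has no real zero. There is a positive continuous density $\mu$ such that $T_\mu$ is injective and $\|T_\mu\|_e=\kappa$. Thus*

$$\min\{\|T_\mu\|_e: T_\mu\text{ is injective}\}=\sup_{s\text{ relevant zero}}\frac{M(\operatorname{Re}s)}{M(2\operatorname{Re}s)^{1/2}}. \tag{3.1}$$

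**Example 1 continued.** Take $\theta=0.7$, $a=2$ and $v=1$, so that $\kappa\approx0.84$. Every injective $T_\mu$ has all its singular values at or above this level. No larger constant has this property.

The proof rests on three lemmas. By a *body* we mean a compact convex set $K\subset\mathbb R^d$ with $0$ in its interior. Its support function is $h_K(x)=\max_{\sigma\in K}\sigma\cdot x$. We write $B_L$ for the closed ball of radius $L$ about the origin. The first lemma gives injectivity for exponential weights.

**LEMMA 1.** *Let $\Omega\subset D$ be open and convex, and suppose that $M(s)\ne0$ for $\operatorname{Re}s\in\Omega$. Let $K\subset\Omega$ be a body. If $\int\phi^2e^{-2h_K}<\infty$ and $\int\phi(z+u)g(u)\,du=0$ for almost every $z$, then $\phi=0$ almost everywhere.*

This is a Tauberian theorem of Wiener type. For exponential weights, absence of zeros is in general not sufficient, because the transform may decay too fast at infinity (Nyman, 1950; Korenblum, 1958; see also Vretblad, 1973). The room between $K$ and $\Omega$ removes this obstruction. In one dimension the lemma belongs to that classical theory, from which we borrow the doubly exponential multiplier used in the proof. We give a direct argument valid in every dimension.

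The second lemma bounds the essential norm by the local decay rate of $\mu$.

**LEMMA 2.** *Let $K\subset\operatorname{int}D$ be a body, and let $\mu=e^{-2w}$ be integrable with $w$ continuous. Suppose there are vectors $\sigma(x)$, lying outside $\operatorname{int}K$ for all large $|x|$, such that for every $R$*

$$\sup_{|u|\le R}|w(x+u)-w(x)-\sigma(x)\cdot u|\to0\quad\text{as }|x|\to\infty. \tag{3.2}$$

*Then $\|T_\mu\|_e\le\max_{\partial K}\rho$.*

These two lemmas bring the essential norm of an injective operator arbitrarily close to $\kappa$ when $\kappa<1$. To reach $\kappa$, and in particular to obtain compactness, we steepen the tails of $\mu$ infinitely often. The third lemma shows that injectivity can be made to survive this.

**LEMMA 3.** *Let $\mu$ be positive, continuous and integrable, with $T_\mu$ injective. For every bounded Borel set $A$ and every $\eta>0$, there is an $L$ with the following property. If an integrable $\nu\ge0$ equals $\mu$ on $B_L$, then every $\phi$ in the null space of $T_\nu$ satisfies $|\int_A\phi|\le\eta\|\phi\|_{L^2(p_\nu)}$.*

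## 4. CASE OF A COMPACT OPERATOR

### 4.1. Characterization

Say that $g$ is *admissible* if some reference law makes $T_\mu$ both compact and injective. Propositions 1 and 2 give the following criterion.

**COROLLARY 1.** *An admissible density has no relevant zero. Under Assumption 1, the converse also holds.*

The normal, Laplace, gamma and inverse Gaussian densities are therefore admissible. The densities of Examples 1 and 2 are not.

The factor $2$ in the definition of a relevant zero matters. Add to the error of Example 2 an independent variable with density $e^{-|u|}/2$, and take $b<1$. Then $D=(-1,1)$ and the zeros still have real part $b$. The sum is admissible if and only if $b\ge1/2$.

### 4.2. Thin Tails

**COROLLARY 2.** *Suppose that*

$$\frac{\log \mathrm P(|U|>r)}{r\log r}\to-\infty\quad\text{as }r\to\infty. \tag{4.1}$$

*Then $g$ is admissible if and only if it is normal. On the other hand, for every $c>0$ there is an admissible nonnormal density with $\mathrm P(|U|>r)\le e^{-cr\log r}$ for all large $r$.*

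Condition (4.1) holds for bounded errors, for sub-Gaussian errors, and for densities proportional to $e^{-|u|^q}$ with $q>1$. Within this class, the normal example of CF is the only case in which the conditional expectation operator can have both properties.

### 4.3. Power Tails

Assumption 1 excludes errors without exponential moments. For power tails, such as those of Student distributions, Wiener's classical division argument shows that the criterion of Corollary 1 remains valid. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**PROPOSITION 3.** *Suppose that $g(u)\langle u\rangle^{a}$ is bounded above and away from zero, for some $a>d$. Let $\mu(z)=\langle z\rangle^{-b}$ with $a<b<2a-d$. Then $T_\mu$ is compact. It is injective if and only if the characteristic function has no real zero.*

## 5. APPLICATIONS

### 5.1. Spectral Deconvolution

Proposition 8 of CF states that, under their Assumptions 1 and 2, the operator is injective if the characteristic function has no real zero. Its proof takes the Fourier transform of an element of $L^2(\pi_X)$. This step is legitimate for $\pi_X=1$, but the statement fails for $\pi_X=\pi_X^m$.

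To see this, take Example 1 with $\theta\ne1/2$ and $\mu=\mathcal N(0,\tau^2)$. Their Assumption 2 requires that

$$\iint g(x-z)^2\,\frac{\mu(z)}{p_\mu(x)}\,dx\,dz$$

be finite. By convexity of $(x,y)\mapsto x^2/y$, this integral is at most its value for a single normal component, namely $1+\tau^2/v$. Their Assumption 1 holds for any bounded signal density. Yet $T_\mu$ is not injective, by Proposition 1(i).

The same problem affects their wage application. There the error is the logarithm of a gamma variable shifted to start at $5$, the weight $\pi_Y$ is normal, and $\pi_X=\pi_X^m$. This error satisfies (4.1) and is not normal. By Corollaries 1 and 2, $M$ has a complex zero $s$, and $e^{sx}$ lies in the (complexified) null space of the operator. Their estimator $\hat f$ is a combination of singular functions with positive singular values, so it is orthogonal to that null space. For every sample and every regularization parameter, therefore,

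$$\|\hat f-f\|_{L^2(\pi_X)}\ge\frac{\left|\int f(x)e^{sx}\pi_X(x)\,dx\right|}{\|e^{sx}\|_{L^2(\pi_X)}}.$$

Consistency requires the numerator to vanish at every zero. We have not evaluated this bound for their data.

By Corollary 2, no other choice of $\pi_Y$ makes the operator compact and injective as long as $\pi_X=\pi_X^m$. The remedy is to choose the two weights separately, which CF allow. If $g$ is square integrable and its characteristic function has no real zero, then $\pi_X=1$ and any positive bounded density $\pi_Y$ give a Hilbert–Schmidt operator. It is injective by Plancherel's theorem.

### 5.2. Instrumental Regression

In instrumental regression (Newey and Powell, 2003; Darolles, Fan, Florens, and Renault, 2011), the operator $\phi\mapsto \mathrm E[\phi(X)\mid W]$ acts between the $L^2$ spaces of the regressor $X$ and the instrument $W$. Suppose that the first stage is $X=m(W)+U$, with $U$ independent of $W$. The operator is then $T_\mu$ followed by an isometric embedding, where $\mu$ is the law of $m(W)$. It has the same null space and singular values as $T_\mu$, which gives the following.

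**COROLLARY 3.** *Let $X=m(W)+U$, where $m$ is measurable, $W$ has any law and dimension, and $U$ has a density and is independent of $W$. If $X$ is $L^2$-complete for $W$, every singular value of the conditional expectation operator is at least $\kappa$. If $U$ satisfies (4.1) and is not normal, the operator is never both compact and injective.*

For such first stages, a result that assumes both $L^2$-completeness and singular values tending to zero covers no data generating process. Completeness within a smaller class, such as the bounded functions, is not affected.

## 6. CONCLUSION

For the conditional expectation operator of an additive model, injectivity places a floor under the singular values. Under Assumption 1, and in the absence of real zeros, the lowest possible floor is given by (3.1). Among errors satisfying (4.1), it is zero only for the normal.

Two questions remain. First, we do not know whether absence of relevant zeros implies admissibility for errors outside Assumption 1 and Proposition 3, such as the lognormal. Second, the reference law in Proposition 2 is obtained by an inductive construction, which gives no rate of decay for the singular values. In particular, we do not determine when an injective operator can be Hilbert–Schmidt.

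## APPENDIX: Proofs

Let $g_R=g1_{B_R}$, with $R$ large enough that $\int g_R>0$. Define $T_R$, $M_R$ and $\rho_R$ by putting $g_R$ in place of $g$. The operator $T_R$ acts between the same spaces as $T_\mu$. Note that if $\mu$ is positive and continuous, then $p_\mu$ is bounded away from zero on compact sets. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Proof of Proposition 1.** The squared norm of $e^{s\cdot x}$ in $L^2(p_\mu)$ is $M(2\sigma)\mathrm Ee^{2\sigma\cdot Z}$. If this is finite, then $T_\mu e^{s\cdot x}=M(s)e^{s\cdot z}=0$, which proves (i). The real and imaginary parts cannot both vanish, so $T_\mu$ is not injective. This case always applies when $\sigma=0$.

For (ii), let $V$ be a positive random variable with $\mathrm EV^2<\infty$, and let $V_L=\min(V,L)$. The ratio $(\mathrm EV_L)^2/\mathrm EV_L^2$ is locally Lipschitz in $L>0$. Since $V_L^2\le LV_L$, for almost every $L$

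$$\frac{d}{dL}\log\frac{(\mathrm EV_L)^2}{\mathrm EV_L^2}=2\mathrm P(V>L)\left(\frac1{\mathrm EV_L}-\frac{L}{\mathrm EV_L^2}\right)\le0.$$

The ratio is therefore at least its limit, $(\mathrm EV)^2/\mathrm EV^2$. For $V=e^{\sigma\cdot(z+U)}$ this limit equals $\rho(\sigma)^2$, whatever $z$. Hence $\phi_L(x)=\min(e^{\sigma\cdot x},L)$ satisfies

$$(T_\mu\phi_L)^2\ge\rho(\sigma)^2\,T_\mu(\phi_L^2)$$

pointwise. Integrating against $\mu$ gives $\|T_\mu\phi_L\|\ge\rho(\sigma)\|\phi_L\|$.

By monotone convergence, $\|\phi_L\|\to\infty$. The unit vectors $\phi_L/\|\phi_L\|$ thus tend to zero pointwise, and hence weakly. Every compact operator sends them to zero in norm, so $\|T_\mu\|_e\ge\rho(\sigma)$. ■

**Proof of Lemma 1.** Write $h=h_K$ and fix $\lambda>1$ with $\lambda^3K\subset\Omega$. Let $\|\cdot\|$ be the norm on $\mathbb R^d$ whose unit ball is $K-K$.

*Growth of $1/M$.* Put $v=\log(B/|M|)$, where $B=2\max_{\lambda^3K}M$. This function is positive and pluriharmonic on the tube $\operatorname{int}(\lambda^3K)+i\mathbb R^d$. The tube is invariant under imaginary translations, so Harnack's inequality gives

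$$v(\sigma+it)\le Cv(\tilde\sigma+it)\qquad(\sigma,\tilde\sigma\in\lambda^2K,\ t\in\mathbb R^d), \tag{A.1}$$

with $C$ independent of $t$.

For $t\ne0$, write $t/\|t\|=\sigma_1-\sigma_0$ with $\sigma_0,\sigma_1\in K$, and put $m=\lambda^2(\sigma_0+\sigma_1)/2$. The function

$$H(\zeta)=v\big(m+\lambda^2\zeta(\sigma_1-\sigma_0)\big)$$

is positive and harmonic on the strip $|\operatorname{Re}\zeta|<1/2$. The map $\zeta\mapsto e^{i\pi\zeta}$ takes this strip onto a half-plane, where Harnack's inequality gives $H(iy)\le e^{\pi|y|}H(0)$. Take $y=\|t\|/\lambda^2$. Using (A.1) and the boundedness of $v$ on $\lambda^2K$, we obtain

$$|M(\sigma+it)|^{-1}\le C\exp\big(Ce^{\pi\|t\|/\lambda^2}\big)\qquad(\sigma\in\lambda^2K). \tag{A.2}$$

*A multiplier.* The norm dual to $\|\cdot\|$ is $\ell\mapsto h(\ell)+h(-\ell)$. By compactness, there are finitely many $\ell_j$ of dual norm one such that $\max_j|\ell_j\cdot t|\ge\lambda^{-1/2}\|t\|$ for all $t$. The set $\{\ell_j\cdot\sigma:\sigma\in\lambda K\}$ is an interval of length $\lambda$, with midpoint $c_j$, say. Fix $\beta\in(\pi\lambda^{-3/2},\pi\lambda^{-1})$ and define

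$$Q(s)=\sum_j\cos\{\beta(\ell_j\cdot s-c_j)\}.$$

Since $\beta\lambda/2<\pi/2$, for $\sigma\in\lambda K$ we have

$$\operatorname{Re}Q(\sigma+it)\ge\cos(\beta\lambda/2)\sum_j\cosh(\beta\ell_j\cdot t)\ge c\exp(\beta\lambda^{-1/2}\|t\|).$$

Now $\beta\lambda^{-1/2}>\pi\lambda^{-2}$. By (A.2), for each $\eta>0$ the function $e^{-\eta Q}/M$ is bounded on $\lambda K+i\mathbb R^d$. Moreover $|e^{-\eta Q}|\le1$ there.

*Inversion.* Suppose that $F$ is holomorphic near $\lambda K+i\mathbb R^d$ and satisfies $|F(\sigma+it)|\le C_0e^{-|t|^2}$ on that tube. By Cauchy's theorem,

$$k(x)=(2\pi)^{-d}\int F(\sigma+it)e^{-(\sigma+it)\cdot x}dt$$

does not depend on $\sigma\in\lambda K$. Optimizing over $\sigma$ gives $|k|\le C_0e^{-\lambda h}$, and taking $\sigma=0$ gives $\int k(x)e^{it\cdot x}dx=F(it)$.

Let $k_\eta$ correspond to $F=e^{s\cdot s-\eta Q}/M$, and $\gamma_\eta$ to $F=e^{s\cdot s-\eta Q}$. Comparing Fourier transforms shows that $k_\eta*g=\gamma_\eta$. We have $|\gamma_\eta|\le Ce^{-\lambda h}$ uniformly in $\eta$. As $\eta\to0$, dominated convergence shows that $\gamma_\eta$ tends pointwise to the $\mathcal N(0,2I)$ density $\gamma$.

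*Conclusion.* The set $\lambda K$ lies in a polytope with vertices in $D$, so $\int ge^{\lambda h}<\infty$. Since $h$ is subadditive, it follows that $|k_\eta|*g\le C_\eta e^{-\lambda h}$. Subadditivity and the Cauchy–Schwarz inequality also give $\int|\phi(z+x)|e^{-\lambda h(x)}dx<\infty$ for every $z$. Fubini's theorem therefore applies, and

$$\int\phi(z+x)\gamma_\eta(x)\,dx=\int k_\eta(y)\int\phi(z+y+u)g(u)\,du\,dy=0.$$

Letting $\eta\to0$ yields $\int\phi(z+x)\gamma(x)\,dx=0$ for all $z$. Thus the Laplace transform of $\phi(x)e^{-|x|^2/4}$ vanishes on $\mathbb R^d$, and $\phi=0$. ■

We next record the shape of $\rho$.

**LEMMA A.1.** *Suppose that $0\in\operatorname{int}D$. Then $\rho_R$ and $\rho$ are nonincreasing along rays from the origin. The function $\rho$ is upper semicontinuous, and it is continuous if $D$ is open. For each $c>0$, the set $\{\rho\ge c\}$ is compact.*

**Proof.** The function $\Lambda(t)=\log M_R(t\omega)$ is smooth and convex. For $t\ge0$, the derivative of $\log\rho_R(t\omega)$ is $\Lambda'(t)-\Lambda'(2t)\le0$. Monotonicity passes to $\rho$, which is the limit of $\rho_R$ on the convex set $D/2$ and vanishes outside it.

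The closure of $D/2$ lies in $\operatorname{int}D$, where $M$ is continuous. By Fatou's lemma, $M:\mathbb R^d\to(0,\infty]$ is lower semicontinuous. It is then continuous as a map into $(0,\infty]$ if $D$ is open. This gives the two continuity statements.

The set $\{\rho\ge c\}$ is closed and star-shaped. If it were unbounded, it would contain a ray $\{t\omega:t\ge0\}$ with $|\omega|=1$. Since $\omega\cdot U$ has no atoms, we can choose $b$ with $0<\mathrm P(\omega\cdot U>b)<c^2$. By the Cauchy–Schwarz inequality,

$$M(t\omega)\le e^{tb}+\mathrm P(\omega\cdot U>b)^{1/2}M(2t\omega)^{1/2}.$$

Also $e^{2tb}/M(2t\omega)\to0$ as $t\to\infty$. Hence $\limsup_t\rho(t\omega)<c$, a contradiction. ■

**Proof of Lemma 2.** We first show that, for any positive continuous integrable $\mu$ and any $R$ and $L$,

$$\|T_\mu\|_e\le \mathrm P(|U|>R)^{1/2}+\|1_{\{|z|>L\}}T_R\|. \tag{A.3}$$

By the Cauchy–Schwarz inequality, $\{(T_\mu-T_R)\phi\}^2\le \mathrm P(|U|>R)\,T_\mu(\phi^2)$. Hence $\|T_\mu-T_R\|\le \mathrm P(|U|>R)^{1/2}$. It remains to see that $1_{B_L}T_R$ is compact. On bounded sets both weights are bounded above and away from zero, so we may regard it as an operator from $L^2(B_{L+R})$ to $L^2(B_L)$ with Lebesgue measure. Replacing $g_R$ by $\min(g_R,n)$ gives Hilbert–Schmidt operators, which converge to it in norm by Young's inequality. This proves (A.3).

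We bound the last term of (A.3) by a Schur test. Put $a(z)=\int g_R(u)e^{w(z+u)-w(z)}du$. Then

$$(T_R\phi)(z)^2\le a(z)\int g_R(u)e^{w(z)-w(z+u)}\phi(z+u)^2du.$$

Integrating and substituting $x=z+u$, we get

$$\int_{|z|>L}(T_R\phi)^2\mu\le\int_{|x|>L-R}\phi(x)^2e^{-2w(x)}b(x)\,dx,$$

where

$$b(x)=\int g_R(u)\,a(x-u)\,e^{w(x)-w(x-u)}du.$$

Let $\delta$ be the supremum of $|w(x+u)-w(x)-\sigma(x)\cdot u|$ over $|x|>L-R$ and $|u|\le2R$. Fix such an $x$ and write $\sigma=\sigma(x)$. For $|u|\le R$ we have $a(x-u)\le e^{2\delta}M_R(\sigma)$, and so $b(x)\le e^{3\delta}M_R(\sigma)^2$. On the other hand,

$$p_\mu(x)\ge\int g_R(u)e^{-2w(x-u)}du\ge e^{-2w(x)-2\delta}M_R(2\sigma).$$

Therefore $e^{-2w(x)}b(x)\le e^{5\delta}\rho_R(\sigma)^2p_\mu(x)$. For large $L$, the vector $\sigma$ lies outside $\operatorname{int}K$, and Lemma A.1 gives $\rho_R(\sigma)\le\max_{\partial K}\rho_R$. By (3.2), $\delta\to0$ as $L\to\infty$. Thus

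$$\|T_\mu\|_e\le \mathrm P(|U|>R)^{1/2}+\max_{\sigma\in\partial K}\frac{M(\sigma)}{M_R(2\sigma)^{1/2}}.$$

As $R\to\infty$, the continuous functions under the maximum decrease to $\rho$. Since $\partial K$ is compact, their maxima decrease to $\max_{\partial K}\rho$. ■

**Proof of Lemma 3.** Write $p=p_\mu$. The adjoint of $T_\mu$ is $T_\mu^*\psi=\{g*(\psi\mu)\}/p$. It has dense range because $T_\mu$ is injective. Since $1_A/p\in L^2(p)$, there is a bounded, compactly supported $\psi$ such that

$$r=1_A-g*(\psi\mu)\qquad\text{satisfies}\qquad\int r^2/p<\eta^2.$$

Let $p_L=g*(\mu1_{B_L})$, which increases to $p$. Choose $L_0$ so that $B_{L_0}$ contains the support of $\psi$ and $p_{L_0}$ is bounded away from zero on $A$. Then $|r|\le Cp_{L_0}$. With the convention $0/0=0$, we get $r^2/p_L\le C^2p_{L_0}$ for $L\ge L_0$. By dominated convergence, $\int r^2/p_L<\eta^2$ for some $L\ge L_0$.

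Now let $\nu=\mu$ on $B_L$, so that $p_\nu\ge p_L$, and let $T_\nu\phi=0$. Since $\psi\mu=\psi\nu$, Fubini's theorem gives

$$\int\phi\;g*(\psi\mu)=\int\psi\,(T_\nu\phi)\,\nu=0.$$

Hence

$$\Big|\int_A\phi\Big|=\Big|\int\phi r\Big|\le\|\phi\|_{L^2(p_\nu)}\Big(\int r^2/p_L\Big)^{1/2}\le\eta\|\phi\|_{L^2(p_\nu)}.\qquad■$$

**Proof of Proposition 2.** By Proposition 1, it suffices to find a positive continuous integrable $\mu$ with $T_\mu$ injective and $\|T_\mu\|_e\le\kappa$.

*The case $\kappa=1$.* Only injectivity is needed. Take $\mu(z)=\langle z\rangle^{-d-1}$. Then $p_\mu\ge c\mu$, so any null function $\phi$ is a tempered distribution. Let $k_0$ be a function whose Fourier transform $\hat k_0$ is smooth and compactly supported. Since $\hat g$ is smooth and has no zeros, $k_0=k*g$ for a Schwartz function $k$. All moments of $U$ are finite, so $|k|*g$ decays faster than any power. By Fubini's theorem, $\int\phi k_0=\int k\,T_\mu\phi=0$. Such $k_0$ are dense in the Schwartz space, so $\phi=0$. From now on, $\kappa<1$.

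*A zero-free convex set.* We need an open convex set $\Omega\subset D$ that contains $S=\{\rho>\kappa\}$ and such that $M(s)\ne0$ for $\operatorname{Re}s\in\Omega$. Under Assumption 1(b), take $\Omega=\operatorname{int}D$.

Under Assumption 1(a), Lemma A.1 shows that $S$ is open and star-shaped about $0$. By (2.1), $1/M$ is holomorphic on $S+i\mathbb R^d$. Bochner's tube theorem (Hörmander, 1990, Thm. 2.5.10) states that a function holomorphic on the tube over a connected open set extends holomorphically to the tube over its convex hull. Let $\Omega$ be the convex hull of $S$. The product of $M$ and the extension of $1/M$ equals one on $\Omega+i\mathbb R^d$, so $M$ has no zero there.

*Exhaustion.* Choose bodies $K_1\subset K_2\subset\cdots$ in $\Omega$ whose interiors cover $\Omega$ and whose support functions $h_n$ are $C^1$ away from the origin. Such bodies exist for the following reason. Any compact subset of $\Omega$ lies in the interior of a polytope $P\subset\Omega$ with $0\in\operatorname{int}P$. If its vertices are $\sigma_1,\dots,\sigma_J$ and $q\ge2$, then $\{\sum_j(\sigma_j\cdot x)_+^q\}^{1/q}$ is $C^1$ away from the origin. It is the support function of a body between $P$ and $J^{1/q}P$, and this body lies in $\Omega$ for large $q$.

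*Construction of $\mu$.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put

$$W_n(y)=h_n(y)+\chi(|y|)\{h_{n+1}(y)-h_n(y)\}.$$

The gradient of $W_n$ is uniformly continuous on $\{|y|\ge1/2\}$, because it is continuous there and homogeneous of degree zero for $|y|\ge2$. By Euler's identity and $h_{n+1}\ge h_n$, we have $y\cdot\nabla W_n(y)\ge h_n(y)$. Consequently,

$$\nabla W_n(y)\notin\operatorname{int}K_n\qquad(y\ne0). \tag{A.4}$$

Let $(A_n)$ be a sequence in which every box with rational vertices appears infinitely often. Starting from $w_1=h_1$ and $L_0=0$, define

$$w_{n+1}(x)=w_n(x)+\chi(|x|/L_n)\{h_{n+1}(x)-h_n(x)\},$$

where the radii $L_n$ are chosen inductively as follows.

Suppose that $w_n$ is defined and equals $h_n$ for $|x|\ge2L_{n-1}$. Put $\mu_n=e^{-2w_n}$. Since $w_n-h_n$ is bounded and $h_n$ is subadditive, $p_{\mu_n}\ge ce^{-2h_n}$. Lemma 1 then shows that $T_{\mu_n}$ is injective. Choose $L_n$ so large that:

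1. $L_n\ge\max(4L_{n-1},4n)$;
2. $|\nabla W_n(y)-\nabla W_n(\tilde y)|\le n^{-2}$ whenever $|y|,|\tilde y|\ge1/2$ and $|y-\tilde y|\le n/L_n$;
3. $L_n$ exceeds the radius given by Lemma 3 for $\mu_n$, $A_n$ and $\eta=1/n$.

Then $w_{n+1}=h_{n+1}$ for $|x|\ge2L_n$, and the induction continues. Let $w=\lim w_n$ and $\mu=e^{-2w}$. We have $w=w_n$ on $B_{L_n}$ and $w\ge h_1$. Hence $\mu$ is positive, continuous and integrable.

*Injectivity.* Let $T_\mu\phi=0$. Since $\mu=\mu_n$ on $B_{L_n}$, condition 3 gives $|\int_{A_n}\phi|\le\|\phi\|/n$ for all $n$. So the locally integrable function $\phi$ has integral zero over every rational box, and $\phi=0$.

*Essential norm.* By condition 1, $w(x)=L_nW_n(x/L_n)$ on the shell $L_n/2\le|x|\le L_{n+1}$. Suppose that $3L_n/4\le|x|\le3L_{n+1}/4$ and $|u|\le n$. The segment from $x$ to $x+u$ stays in that shell, so condition 2 gives

$$|w(x+u)-w(x)-\nabla w(x)\cdot u|\le1/n.$$

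Thus (3.2) holds with $\sigma(x)=\nabla w(x)$. By (A.4), for each fixed $m$ this vector lies outside $\operatorname{int}K_m$ for all large $|x|$. Lemma 2 yields $\|T_\mu\|_e\le\max_{\partial K_m}\rho$ for every $m$.

Finally, let $c>\kappa$. By Lemma A.1, $\{\rho\ge c\}$ is a compact subset of $S\subset\Omega$. It is therefore contained in $\operatorname{int}K_m$ for large $m$, and $\rho<c$ on $\partial K_m$. We conclude that $\|T_\mu\|_e\le\kappa$. ■

**Proof of Corollary 1.** If $T_\mu$ is compact and injective, Proposition 1 gives $\kappa=0$, so there is no relevant zero. Conversely, if there is no relevant zero, then $\kappa=0$ and the characteristic function has no real zero. Proposition 2 then applies. ■

**Proof of Corollary 2.** By (4.1), for every $c>0$ there is a constant $C$ such that, for $t\ge0$,

$$\mathrm Ee^{t|U|}\le C\exp\Big(\sup_{r>0}\{(t+1)r-cr\log r\}\Big)=C\exp\big(ce^{(t+1)/c-1}\big).$$

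Thus $D=\mathbb R^d$ and $\log^+\log \mathrm Ee^{t|U|}=o(t)$. By Corollary 1, $g$ is admissible if and only if $M$ has no zero in $\mathbb C^d$. This holds for a normal density.

For the converse we use the theorem of Ostrovskii (1962), as stated by Eremenko and Fryntov (2021). If a characteristic function $f$ is entire, has no zeros, and satisfies $\log^+\log\max_{|\zeta|\le t}|f(\zeta)|=o(t)$, then the distribution is normal. If $M$ has no zero, this applies to $\omega\cdot U$ for every unit vector $\omega$. Hence $U$ is normal.

For the last assertion, let $U$ have independent coordinates $N_j+P_j/b$. Here $N_j$ is standard normal, $P_j$ is an independent Poisson variable with mean one, and $b>c\sqrt d$. Then $M$ is entire and has no zeros, so $g$ is admissible. Chernoff's bound with parameter $b\log r$ gives $\mathrm P(U_j>r)\le\exp\{-br\log r+O(r)\}$, and the left tail is at most Gaussian. Hence $\mathrm P(|U|>r)\le\exp\{-(b/\sqrt d)\,r\log r+O(r)\}$. ■

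**Proof of Proposition 3.** We have $p_\mu(x)\ge c\langle x\rangle^{-a}$. By the Cauchy–Schwarz inequality, for $L>R$,

$$\int_{|z|>L}(T_R\phi)^2\mu\le C_R\int_{|x|>L-R}\phi(x)^2\langle x\rangle^{-b}dx\le C_R(L-R)^{a-b}\|\phi\|^2.$$

Letting $L\to\infty$ and then $R\to\infty$ in (A.3) shows that $T_\mu$ is compact.

A real zero of the characteristic function precludes injectivity, by Proposition 1. Suppose there is none. The space $\mathcal A=L^2(\langle x\rangle^b)$ contains $g$, because $2a-b>d$. Its Fourier image is the Sobolev space $H^{b/2}$. Since $b>d$, that space is an algebra and is stable under composition with smooth functions vanishing at zero.

Let $\hat k_0$ be smooth with compact support. Choose a smooth $F:\mathbb C\to\mathbb C$ with $F(0)=0$ and $F(\zeta)=1/\zeta$ on the compact set $\hat g(\operatorname{supp}\hat k_0)$. Then $\hat k=\hat k_0F(\hat g)$ defines an element $k$ of $\mathcal A$ with $k*g=k_0$. Moreover $|k|*g\in\mathcal A$.

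A null function $\phi$ belongs to $L^2(\langle x\rangle^{-b})$, which is the dual of $\mathcal A$. Fubini's theorem therefore gives $\int\phi k_0=\int k\,T_\mu\phi=0$. Such $k_0$ are dense in $\mathcal A$, so $\phi=0$. ■
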